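# Inference without sparsity in high-dimensional linear regression models with random signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct confidence intervals for the coefficients of a linear regression with $p\ge n$ regressors when neither the coefficient vector nor the inverse covariance matrix is sparse. The observations are independent and Gaussian, with an unknown, well-conditioned covariance matrix. The magnitudes of the coefficients are arbitrary up to a bound on their norm, and coverage is averaged over independent symmetric signs. The bias left by an approximate inverse then acts as a second source of noise, and its variance can be estimated. For $p\le n^2/\log^8 n$ the resulting intervals have asymptotically exact coverage. For $p=o(n^2)$ a closed-form standard error gives at least nominal coverage. If at most $\sqrt n/\log^2p$ coefficients are nonzero, both intervals are valid for all signs and are asymptotically no longer than the usual debiased lasso interval. We prove that this combination of validity and length is possible if and only if $p=o(n^2)$. The length is always $O_p(\sqrt{\log p/n})$, which is the optimal worst-case order when $p\ge n^{1+\epsilon}$.

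**Keywords:** high-dimensional regression, confidence intervals, approximate inverse, dense coefficients, variance components

## 1 Introduction

Regressions with more variables than observations are common in empirical macroeconomics, finance and genetics. In these applications many variables may each have a small effect, and the data often give little support to a sparse model (Giannone et al., 2021). The standard confidence intervals nevertheless rely on sparsity.

These intervals combine an approximate inverse $M$ of the regressor matrix $X$ with an initial estimator (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Boot and Nibbering (2017) use a scaled Moore-Penrose pseudoinverse. Their aim is a standard error for every coefficient that needs neither tuning nor a sparse inverse covariance matrix. In all these papers, the remaining bias is treated as negligible on the assumption that only $o(\sqrt n/\log p)$ coefficients are nonzero.

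For worst-case coefficients little more can be done. Cai and Guo (2017) show that an interval that is valid for less sparse vectors must be long even when the true vector is very sparse. Bradic et al. (2022) allow dense coefficients, but obtain the rate $n^{-1/2}$ only when the inverse covariance matrix has a sparse row. When both are dense, Lu (2026) shows that the minimax rate is polynomially slower than $n^{-1/2}$ as soon as $p/n$ is a constant above one.

In this paper we keep the magnitudes of the coefficients arbitrary and treat only their signs as random. The magnitudes may depend in any way on the population covariance matrix. The bias is then no longer negligible, and can be of larger order than the usual standard error. However, it is asymptotically normal. Its variance is a weighted sum of $p$ squared coefficients, most of which may be too small to detect. We show that this sum can be estimated when $p$ is almost as large as $n^2$. Adding the estimate to the usual variance gives intervals that are valid without sparsity, and the added term vanishes when the model is sparse.

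We also show where this ends. Unless $p=o(n^2)$, no interval that is valid without sparsity can have the usual length, even at $\beta=0$ with independent regressors. A second lower bound shows that the worst-case length of our intervals has the optimal order for $p\ge n^{1+\epsilon}$.

The results require independent Gaussian observations, which is narrower than the elliptical model of Boot and Nibbering (2017). They also require bounded eigenvalues and a bounded norm for the dense part of the coefficient vector. Outside the sparse case, coverage is an average over the signs and is not guaranteed for each sign pattern.

The closest earlier approaches to dense models average over much more than signs. Mixed models take the coefficients to be identically distributed (Kang et al., 2010). Li and Sur (2023) and Yan et al. (2026) assume rotational invariance of the design or of its covariance matrix, with $p$ proportional to $n$. Dicker (2014) estimates the signal strength for $p=o(n^2)$ when the covariance matrix is known. Verzelen and Gassiat (2018) show that, for worst-case coefficients, this fails when it is unknown.

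Several ingredients are borrowed. Random signs are familiar from the analysis of the lasso (Candès and Plan, 2009). Chernozhukov et al. (2017) split a coefficient vector into a sparse and a dense part by soft thresholding, and Carpentier and Kim (2018) alternate thresholding and bias correction. Our variance estimator rests on the moment identity behind LD score regression (Bulik-Sullivan et al., 2015). It inverts an entrywise squared matrix, as in Rao (1970), by a polynomial approximation, as in Kong and Valiant (2018). The lower bounds build on the hidden confounders of Cai and Guo (2017).

Section 2 defines the estimator and its standard errors, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

**Notation** The columns of $X$ are $x_1,\dots,x_p$, and $e_j$ is the $j$-th unit vector. For a vector $a$, $a^2$ is its entrywise square and $D_a$ is the diagonal matrix with diagonal $a$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and maximum norms. We fix $\alpha\in(0,1/2)$ and write $z$ for the $1-\alpha/2$ standard normal quantile. The constant $C$ depends only on $B$ and $\kappa$ in Section 3.1 and may change between lines.

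## 2 High-dimensional linear regression

The model is
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$
where the $n\times p$ matrix $X$ is independent of $\varepsilon$ and its rows have covariance matrix $\Sigma$. Write $\Theta=\Sigma^{-1}$ and $\hat\Sigma=X'X/n$.

To estimate the variance we hold out two further samples from the same model, each of size
$$\tilde n=\big\lceil\max\{n/\log n,\ (pn^2)^{1/4}\}\big\rceil .$$
If $p=o(n^2)$, then $\tilde n=o(n)$ and $p=o(\tilde n^2)$. The total sample size is then $n(1+o(1))$.

### 2.1 Approximate inverse and bias correction

Let $M$ be a $p\times n$ matrix whose rows $m_j'$ satisfy $m_j'x_j=1$. Then $R=MX-I_p$ has a zero diagonal. Following Boot and Nibbering (2017), we consider
$$\hat\beta^c=My-R\hat\beta^{\rm init}.\tag{2}$$

Put $N=\lfloor\sqrt n/\log^2p\rfloor$. For $a\in\mathbb R^p$, let $\delta(a)$ be the $(N+1)$-th largest of the $|a_k|$, and define
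$$\mathcal S(a)_k=\operatorname{sign}(a_k)\,\big(|a_k|-\delta(a)\big)_+ .$$
This splits the coefficient vector as
$$\beta=\mathcal S(\beta)+b,\qquad b_k=\operatorname{sign}(\beta_k)\min\{|\beta_k|,\delta(\beta)\}.\tag{3}$$
The first part has at most $N$ nonzero entries. We call $b$ the dense part. It is zero when $\|\beta\|_0\le N$, and $b^2$ does not depend on the signs of $\beta$.

The initial estimator targets only the first part. We take $\hat\beta^{\rm init}=\mathcal S(\hat\beta^c)$, so that (2) becomes
$$\hat\beta^c=My-R\,\mathcal S(\hat\beta^c).\tag{4}$$
When $4N\|R\|_{\max}\le1/2$, the right-hand side is a contraction and (4) is solved by iteration. Otherwise we set $\hat\beta^{\rm init}=0$. With $g=\hat\beta^{\rm init}-\mathcal S(\beta)$,
$$\sqrt n(\hat\beta^c-\beta)=Z+\Delta,\qquad Z=\sqrt n\,(M\varepsilon+Rb),\qquad \Delta=-\sqrt n\,Rg.\tag{5}$$
The term $Rb$ is counted as noise. Under random signs, $Z$ has conditional mean zero given $X$ and covariance matrix
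$$\Omega=n\sigma^2MM'+nRD_{b^2}R'.\tag{6}$$

### 2.2 Choosing the approximate inverse $M$

If all $|b_k|$ are equal and nonzero, $\Omega_{jj}$ is minimized by $m_j\propto(XX'+\sigma^2b_1^{-2}I_n)^{-1}x_j$. This is the scaled ridge inverse of Boot and Nibbering (2017), with their Moore-Penrose inverse as the limit $\sigma\to0$. These choices control the Euclidean norm of each row of $R$.

With unknown magnitudes we also need the individual entries of $R$ to be small, and the Moore-Penrose inverse does not ensure this. If $p/n\to\infty$, Lemma 3 gives $\|XX'/\operatorname{tr}\Sigma-I_n\|\to0$, so that $R_{jk}-\Sigma_{jk}/\Sigma_{jj}\to0$ in probability for $k\ne j$. The entrywise bound in Lemma 1 of that paper therefore fails for correlated regressors, and we do not use it.

Instead, let $u_j$ be the shortest maximizer of $x_j'u$ subject to
$$\|u\|_2\le1,\qquad \max_{k\ne j}\frac{(x_k'u)^2}{\hat\Sigma_{kk}}\le9\log p,\qquad \sum_{k\ne j}\frac{(x_k'u)^4}{\hat\Sigma_{kk}^2}\le5p,\tag{7}$$
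and set $m_j=u_j/(x_j'u_j)$. The first two constraints form a scale-free version of the convex program of Javanmard and Montanari (2014). The third controls the noise in the variance estimators below.

### 2.3 Estimation of the variance

Let $(\tilde y_i,\tilde x_i)$, $i\le\tilde n$, be the first hold-out sample, with residuals $\hat e_i=\tilde y_i-\tilde x_i'\hat\beta^{\rm init}$. Define
$$\hat\tau^2=\frac1{\tilde n}\sum_i\hat e_i^2,\qquad U_k=\frac1{\tilde n(\tilde n-1)}\sum_{i\ne i'}\tilde x_{ik}\hat e_i\,\tilde x_{i'k}\hat e_{i'} .$$
The statistic $U_k$ estimates the squared covariance between regressor $k$ and the residual. Ignoring $g$, its average over the signs is $(Hb^2)_k$, where
$$H_{kl}=\Sigma_{kl}^2 .$$

**A closed-form upper bound** Since $H$ has nonnegative entries, $(Hb^2)_k\ge\Sigma_{kk}^2b_k^2$. This suggests
$$\hat\Omega^+_{jj}=n\|m_j\|_2^2\,\hat\tau^2+n\Big(\sum_kR_{jk}^2\,U_k/\hat\Sigma_{kk}^2\Big)_+ .\tag{8}$$

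**A consistent estimator** The residual variance is close to $\sigma^2+\sum_k\Sigma_{kk}b_k^2$. Hence $\Omega_{jj}$ is close to $n\|m_j\|_2^2\hat\tau^2+w'b^2$, where
$$w_k=n\big(R_{jk}^2-\|m_j\|_2^2\,\hat\Sigma_{kk}\big).$$
To estimate $w'b^2$ from $U$ we need $H^{-1}w$. Put $\eta=1/\log n$ and $T=\lceil\log^3n\rceil$. Divide the second hold-out sample into $T$ blocks of size $n_b=\lfloor\tilde n/T\rfloor$. From the regressors in block $t=0,\dots,T-1$, compute the unbiased estimator
$$(\hat H_t)_{kl}=\frac1{n_b(n_b-1)}\sum_{i\ne i'}\tilde x_{ik}\tilde x_{il}\,\tilde x_{i'k}\tilde x_{i'l}.$$
Starting from $\hat a_0=0$, set
$$\hat a_{t+1}=\hat a_t+\eta\,(w-\hat H_t\hat a_t),\qquad \hat\Omega_{jj}=\big(n\|m_j\|_2^2\,\hat\tau^2+\hat a_T'U\big)_+ .\tag{9}$$

The two confidence intervals are
$$I_j^+=\hat\beta_j^c\pm z\sqrt{\hat\Omega^+_{jj}/n},\qquad I_j=\hat\beta_j^c\pm z\sqrt{\hat\Omega_{jj}/n}.$$
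Neither uses knowledge of $\sigma$, of the sparsity, or of the constants in the assumptions below.

## 3 Theoretical results

### 3.1 Assumptions

Fix constants $B>0$ and $\kappa>1$.

**A1.** *The magnitudes $|\beta_k|$ are nonrandom and $\|b\|_2\le B\sigma$. The signs of the $\beta_k$ are independent, uniform on $\{-1,1\}$, and independent of the regressors and errors. If $\|\beta\|_0\le N$, the signs may instead be fixed arbitrarily.*

**A2.** *The rows of the regressor matrix are independent $N(0,\Sigma)$ vectors, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.*

**A3.** *$p\ge n$ and $p=o(n^2)$.*

Assumption A1 allows all $p$ coefficients to be nonzero. Its norm bound holds whenever $\|\beta\|_2\le B\sigma$, and it places no upper bound on the $N$ largest coefficients. Assumption A2 puts no sparsity restriction on $\Sigma$ or $\Theta$.

All limits in Sections 3.2 and 3.3 are uniform over $j$ and over the parameter values allowed by A1 and A2. We call a sequence of intervals for $\beta_j$ *honest* if the infimum of its coverage over these parameter values has lower limit at least $1-\alpha$.

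### 3.2 Asymptotic normality

The first lemma describes the approximate inverse.

**Lemma 1.** *Suppose A2 and A3 hold. With probability tending to one, for all $j$,*
$$\frac1{2\kappa}\le n\|m_j\|_2^2\le\Theta_{jj}+o(1),\qquad \max_k|R_{jk}|\le C\sqrt{\frac{\log p}n},\qquad \sum_kR_{jk}^4\le\frac{Cp}{n^2}.$$

The initial estimator need not be consistent for $\beta$, but it is accurate for $\mathcal S(\beta)$.

**Lemma 2.** *Suppose A1–A3 hold. With probability tending to one, (4) has a unique solution, $\|g\|_1\le C\sigma/\log p$ and $\|g\|_2\le C\sigma n^{-1/4}$.*

We measure the size of the dense part by
$$\omega=\min\big\{\|b\|_2^2\log p,\ \ \|b\|_2^2+n\|b\|_\infty^2\big\}.$$

**Theorem 1.** *Suppose A1–A3 hold. Then $\|\Delta\|_\infty=o_p(\sigma)$ and*
$$\frac{\sqrt n(\hat\beta^c_j-\beta_j)}{\sqrt{\Omega_{jj}}}\overset{d}{\to}N(0,1).$$
*With probability tending to one, $\sigma^2/(2\kappa)\le\Omega_{jj}\le\sigma^2\Theta_{jj}+C\omega+o(\sigma^2)$.*

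### 3.3 Confidence intervals

The main result is that the variance in Theorem 1 can be estimated, although $b$ and $\Sigma$ are both unknown and dense.

**Theorem 2.** *Suppose A1–A3 hold.*

*(a) The closed-form estimator satisfies*
$$\Omega_{jj}-o_p(\sigma^2)\le\hat\Omega_{jj}^+\le\sigma^2\Theta_{jj}+C\omega+o_p(\sigma^2).$$
*In particular, $I_j^+$ is honest.*

*(b) If in addition $p\le n^2/\log^8n$, then $\hat\Omega_{jj}=\Omega_{jj}+o_p(\sigma^2)$. Consequently*
$$\frac{\sqrt n(\hat\beta^c_j-\beta_j)}{\sqrt{\hat\Omega_{jj}}}\overset{d}{\to}N(0,1)\qquad\text{and}\qquad P(\beta_j\in I_j)\to1-\alpha .$$

Both theorems also hold conditionally on the sign of $\beta_j$. Indeed, $Z_j$ does not involve that sign, and conditioning on an event of probability $1/2$ preserves the $o_p$ terms. The coefficient of interest can thus be regarded as fixed.

Within their respective ranges of $p$, both intervals adapt to the coefficient vector.

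- If $\|\beta\|_0\le N$, or more generally $\omega=o(\sigma^2)$, the length is at most $(2z+o_p(1))\sigma\sqrt{\Theta_{jj}/n}$. This is the length in van de Geer et al. (2014).
- If all but $N$ coefficients are $O(\sigma/\sqrt n)$, the length is $O_p(\sigma/\sqrt n)$.
- In all cases the length is $O_p(\sigma\sqrt{\log p/n})$.

### 3.4 Lower bounds

The next theorem applies to arbitrary procedures based on $n$ observations. It does not assume A3.

**Theorem 3.** *Consider the parameter values allowed by A1 and A2.*

*(a) If $\liminf p/n^2>0$, no honest interval for $\beta_1$ has length at most $(2z+o_p(1))/\sqrt n$ at $\beta=0$, $\Sigma=I_p$, $\sigma=1$.*

*(b) Suppose $p\ge n^2$ and $\log p=o(n)$. There is a $c>0$ such that, for every honest interval $I$ for $\beta_1$ and all large $n$,*
$$P\Big(|I|\ge c\sigma\sqrt{\log(ep/n^2)/n}\Big)\ge\tfrac12-\alpha$$
*at some parameter value with $\Sigma=I_p$ and $\beta_2=\dots=\beta_p=0$.*

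*(c) Suppose $p\ge n$ and $\log p=o(n)$. For every $\epsilon>0$ there is a $c>0$ such that, for all large $n$, every estimator $\hat\beta_1$ satisfies*
$$P\Big(|\hat\beta_1-\beta_1|\ge c\sigma\sqrt{\log(ep/n)/n}\Big)\ge\tfrac12-\epsilon$$
*at some parameter value.*

Applied to the midpoint of an interval, part (c) shows that the worst-case order $\sigma\sqrt{\log p/n}$ cannot be improved when $p\ge n^{1+\epsilon}$. It also shows that conventional standard errors of order $\sigma/\sqrt n$ cannot give honest intervals once $p/n\to\infty$.

Theorem 2(a), together with Theorem 3(a) along a subsequence, gives the exact boundary.

**Corollary 1.** *Let $p\ge n$, and consider intervals based on $n(1+o(1))$ observations under A1 and A2. Honest intervals that have length at most $(2z+o_p(1))\sigma\sqrt{\Theta_{jj}/n}$ whenever $\|\beta\|_0\le N$ exist if and only if $p=o(n^2)$.*

## 4 Conclusion

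In a well-conditioned Gaussian regression with random signs and a dense part of bounded norm, the bias left by an approximate inverse can be included in the standard error. Sparsity then shortens the confidence intervals but is not needed for their validity. This protection has no asymptotic cost in sparse models exactly when $p=o(n^2)$.

Exact coverage is proved up to a logarithmic factor below this boundary. When $p=n^{1+o(1)}$, a logarithmic gap remains between our upper and lower bounds on the worst-case length. The constants in the construction were chosen for the proofs, and we have not studied finite samples or dependent observations.

## A Preliminary lemmas

The matrix $H$ is a principal submatrix of $\Sigma\otimes\Sigma$, so its eigenvalues lie in $[\kappa^{-2},\kappa^2]$. Its entries are nonnegative, and its row sums are $(\Sigma^2)_{kk}\le\kappa^2$.

### A.1 Concentration and variance bounds

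**Lemma 3.** *Under A2, for fixed $\psi\in\mathbb R^p$, with probability at least $1-2e^{-n}$,*
$$\Big\|\sum_k\psi_k(x_kx_k'-\Sigma_{kk}I_n)\Big\|\le C(\sqrt n\|\psi\|_2+n\|\psi\|_\infty).$$
*On this event the bound also holds with $\hat\Sigma_{kk}$ in place of $\Sigma_{kk}$. If $\psi\ge0$, then also $\|\sum_k\psi_kx_kx_k'\|\le C(\|\psi\|_1+n\|\psi\|_\infty)$.*

Proof: For a fixed unit vector $u$ we have $X'u\sim N(0,\Sigma)$. By the Hanson-Wright inequality (Vershynin, 2018, Theorem 6.2.1),
$$\Big|\sum_k\psi_k\big((x_k'u)^2-\Sigma_{kk}\big)\Big|\le C(\sqrt t\|\psi\|_2+t\|\psi\|_\infty)$$
with probability at least $1-2e^{-t}$. Take $t=4n$ and a union bound over a $1/4$-net of the sphere with at most $9^n$ points. Replacing $\Sigma_{kk}$ by $\hat\Sigma_{kk}$ subtracts the normalized trace of the matrix, which at most doubles its norm. The last claim follows from $\|\psi\|_2^2\le\|\psi\|_1\|\psi\|_\infty$. ■

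**Lemma 4.** *Suppose A2 holds. Let $d=\beta-\hat\beta^{\rm init}$, $\gamma=\Sigma d$ and $\tau^2=\sigma^2+d'\Sigma d$. Let $a$ and $\phi$ be fixed vectors.*

*(a) Given $(X,y,\beta)$, $a'U$ has mean $a'\gamma^2$ and variance at most*
$$C\Big(\frac{\tau^2}{\tilde n}\sum_ka_k^2\gamma_k^2+\frac{\tau^4\|a\|_2^2}{\tilde n^2}\Big).$$

*(b) The variable $\phi'\hat H_ta$ has mean $\phi'Ha$ and variance at most*
$$C\Big(\frac1{n_b}\sum_{k,l}\phi_k^2H_{kl}a_l^2+\frac{\|\phi\|_2^2\|a\|_2^2}{n_b^2}\Big).$$

Proof: A U-statistic with symmetric kernel $f$, based on $m$ observations $V_i$, has variance at most
$$\frac4m\operatorname{Var}\big(E[f(V_1,V_2)\mid V_1]\big)+\frac{2}{m(m-1)}Ef^2 .$$

(a) Take $V_i=\tilde x_i\hat e_i$ and $f=V_1'D_aV_2$. Then $EV_i=\gamma$ and
$$\Gamma=EV_iV_i'=\tau^2\Sigma+2\gamma\gamma'\preceq3\kappa\tau^2I_p .$$
The variance of the conditional mean is at most $\gamma'D_a\Gamma D_a\gamma$, and $Ef^2=\operatorname{tr}(D_a\Gamma D_a\Gamma)$.

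(b) Take $f=(\tilde x_1'D_\phi\tilde x_2)(\tilde x_1'D_a\tilde x_2)$. Its conditional mean $\tilde x_1'D_\phi\Sigma D_a\tilde x_1$ has variance at most
$$2\kappa^2\|D_\phi\Sigma D_a\|_F^2=2\kappa^2\sum_{k,l}\phi_k^2H_{kl}a_l^2 .$$
Also $E(\tilde x_1'D_a\tilde x_2)^4\le9\kappa^4\|a\|_2^4$, so $Ef^2\le9\kappa^4\|\phi\|_2^2\|a\|_2^2$ by Cauchy-Schwarz. ■

### A.2 Hidden correlations

The following calculation is of the type used by Cai and Guo (2017).

**Lemma 5.** *Let $\mathbb P$ be the law of $n$ independent copies of $(V,W)\sim N(0,I_{2+q})$, where $V\in\mathbb R^2$. Fix $h\le q$ vectors in $\mathbb R^2$ with squared norms at most $\varrho$, where $h\varrho\le1/2$. Place them in uniformly chosen distinct rows of an otherwise zero $q\times2$ matrix $\Lambda$. Let $\mathbb Q$ be the mixture over $\Lambda$ of the laws obtained from $\mathbb P$ by setting $\operatorname{Cov}(W,V)=\Lambda$. Then*
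$$1+\chi^2(\mathbb Q,\mathbb P)\le\exp(h^2e^{4n\varrho}/q).$$

Proof: Let $\tilde\Lambda$ be an independent copy of $\Lambda$, and let $K$ be the number of rows chosen in both. Gaussian integration gives
$$1+\chi^2=E\det(I_2-\Lambda'\tilde\Lambda)^{-n}.$$
Since $\|\Lambda'\tilde\Lambda\|\le K\varrho\le1/2$, the determinant is at least $(1-K\varrho)^2\ge e^{-4K\varrho}$. The variable $K$ is hypergeometric, so its moment generating function is at most that of a binomial with parameters $h$ and $h/q$ (Hoeffding, 1963, Theorem 4). Hence $1+\chi^2\le(1+he^{4n\varrho}/q)^h$. ■

## B Proofs

The procedure is equivariant under rescaling of the response, so in B.1–B.4 we take $\sigma=1$. In those sections $\log p\asymp\log n$, and $\delta=\delta(\beta)=\|b\|_\infty$ satisfies
$$\delta^2\le\frac{B^2}{N+1}\le\frac{B^2\log^2p}{\sqrt n}.\tag{10}$$

### B.1 Proof of Lemma 1

With probability tending to one, $\max_k|\hat\Sigma_{kk}/\Sigma_{kk}-1|\le C\sqrt{\log p/n}$. We exhibit a feasible point of (7).

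The population residual $v=X\Theta e_j/\Theta_{jj}$ is $N(0,I_n/\Theta_{jj})$. It is independent of the columns $x_k$, $k\ne j$, and of $x_j-v$. Let $u^*=v/\|v\|_2$ and $\zeta_k=x_k'u^*/\sqrt{\Sigma_{kk}}$ for $k\neq j$. Then $\zeta$ is Gaussian with unit variances and a covariance matrix of norm at most $\kappa^2$. Therefore
$$P\big(\|\zeta\|_\infty>2.5\sqrt{\log p}\big)\le2p^{-2},\qquad P\big(\|\zeta\|_4^4>4p\big)\le e^{-\sqrt p/C}.$$
The second bound is Gaussian concentration for the Lipschitz function $\|\zeta\|_4$, whose mean is at most $(3p)^{1/4}$. By a union bound, $u^*$ satisfies (7) for all $j$ with probability tending to one.

Next, $x_j'u^*=\|v\|_2+(x_j-v)'u^*$, where the last term is centered normal with variance at most $\kappa$. So, with probability tending to one, for all $j$,
$$x_j'u_j\ge x_j'u^*\ge\sqrt{n/\Theta_{jj}}-C\sqrt{\log p}.$$
Rescaling the constraints (7) by $x_j'u_j$ gives the three upper bounds. The lower bound follows from $1=m_j'x_j\le\|m_j\|_2\|x_j\|_2$. ■

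From now on we work on the event of Lemma 1, including the bound on $\hat\Sigma_{kk}$. This event depends only on $X$.

### B.2 Proof of Lemma 2

Order statistics are 1-Lipschitz in the maximum norm. Hence $\mathcal S(a)-\mathcal S(\tilde a)$ has at most $2N$ nonzero entries, each at most $2\|a-\tilde a\|_\infty$ in absolute value. It follows that
$$\|R(\mathcal S(a)-\mathcal S(\tilde a))\|_\infty\le4N\|R\|_{\max}\|a-\tilde a\|_\infty .$$
Since $4N\|R\|_{\max}\le C(\log p)^{-3/2}\le1/2$ for large $n$, (4) has a unique solution. The same inequality and (5) give
$$\|\hat\beta^c-\beta\|_\infty\le2\|M\varepsilon+Rb\|_\infty .$$

Given $X$, each entry of $M\varepsilon+Rb$ is subgaussian with variance proxy $\|m_j\|_2^2+\sum_kR_{jk}^2b_k^2\le C\log p/n$. Thus $\|\hat\beta^c-\beta\|_\infty\le C\log p/\sqrt n$ with probability tending to one. The vector $g$ then has at most $2N$ nonzero entries of at most this order, which gives both bounds. ■

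### B.3 Proof of Theorem 1

By Lemmas 1 and 2, $\|\Delta\|_\infty\le\sqrt n\|R\|_{\max}\|g\|_1\le C/\sqrt{\log p}$ with probability tending to one.

For a nonrandom $\psi\ge0$, Lemmas 1 and 3 give, with probability tending to one,
$$n\sum_kR_{jk}^2\psi_k\le C\min\big\{\|\psi\|_1\log p,\ \|\psi\|_1+n\|\psi\|_\infty\big\}.\tag{11}$$
The second bound uses $\sum_kR_{jk}^2\psi_k\le m_j'(\sum_k\psi_kx_kx_k')m_j$. Taking $\psi=b^2$ gives the upper bound on $\Omega_{jj}$, and the lower bound follows from Lemma 1.

Given $X$, $Z_j$ is the sum of a centered normal variable and the independent symmetric variables $\sqrt nR_{jk}b_k$. These are bounded by $C\delta\sqrt{\log p}$. By the Berry-Esseen theorem, the conditional law of $Z_j/\sqrt{\Omega_{jj}}$ is within Kolmogorov distance $C\delta\sqrt{\log p}$ of $N(0,1)$. This tends to zero by (10). ■

### B.4 Proof of Theorem 2

Put $\epsilon_0=1/(9\kappa^4)$. Call a vector $a$ *regular* if $\|a\|_2^2\le Cp$ and
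$$a=a^{(1)}+a^{(2)},\qquad\|a^{(1)}\|_\infty\le n^{1/5},\qquad\|a^{(2)}\|_2\le n^{1/2-\epsilon_0}.$$
A regular vector satisfies $\|a\|_\infty\le2n^{1/2-\epsilon_0}$. In the notation of Lemma 4, $\gamma=\Sigma(b-g)$. By Lemma 2, $\|\gamma\|_2$ and $\tau$ are at most $C$ with probability tending to one.

**Averaging over the signs** Suppose $a$ is a function of $X$ that is regular with probability tending to one. We claim that
$$a'\gamma^2=a'Hb^2+o_p(1).\tag{12}$$

Let $\bar\gamma=\Sigma b$. With probability tending to one, $\|\gamma-\bar\gamma\|_2\le Cn^{-1/4}$ by Lemma 2, and $\|\bar\gamma\|_\infty\le C\delta\sqrt{\log p}$ by Hoeffding's inequality. Then, using (10),
$$|a^{(1)\prime}(\gamma^2-\bar\gamma^2)|\le n^{1/5}\|\gamma-\bar\gamma\|_2\|\gamma+\bar\gamma\|_2\le Cn^{-1/20},$$
$$|a^{(2)\prime}(\gamma^2-\bar\gamma^2)|\le\|a^{(2)}\|_2\big(2\|\bar\gamma\|_\infty\|\gamma-\bar\gamma\|_2+\|\gamma-\bar\gamma\|_2^2\big)\le Cn^{-\epsilon_0}\log^{3/2}p .$$

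For a fixed symmetric matrix $K$, the quadratic form $b'Kb$ has mean $\sum_kK_{kk}b_k^2$ and variance
$$2\sum_{k\ne l}K_{kl}^2b_k^2b_l^2\le2\min\big\{\delta^2B^2\|K\|^2,\ \delta^4\|K\|_F^2\big\}.\tag{13}$$
Given $X$, the form $a'\bar\gamma^2=b'\Sigma D_a\Sigma b$ thus has mean $a'Hb^2$. By the first bound in (13), the part due to $a^{(1)}$ has variance at most $C\delta^2n^{2/5}$. By the second, the part due to $a^{(2)}$ has variance at most $C\delta^4n^{1-2\epsilon_0}$. Both tend to zero by (10), which proves (12).

Given $(X,y,\beta)$, the residuals $\hat e_i$ are independent $N(0,\tau^2)$. Lemma 2 and (13) with $K=\Sigma$ therefore give
$$\hat\tau^2=1+\sum_k\Sigma_{kk}b_k^2+o_p(1).\tag{14}$$

**Part (a)** Let $a_k=nR_{jk}^2/\hat\Sigma_{kk}^2$. By Lemma 1, $\|a\|_\infty\le C\log p$ and $\|a\|_2^2\le Cp$, so $a$ is regular. The variance in Lemma 4(a) is at most $C(\log^2p/\tilde n+p/\tilde n^2)=o(1)$. Together with (12), this gives $a'U=a'Hb^2+o_p(1)$.

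Since $a$ and $H$ are nonnegative,
$$a'Hb^2\ge\sum_ka_k\Sigma_{kk}^2b_k^2=n\sum_kR_{jk}^2b_k^2+o(1).$$
Applying (11) with $\psi=Hb^2$ gives $a'Hb^2\le C\omega$. Combining these bounds with (14) and $\|b\|_2^2\le\omega$ proves both inequalities. Honesty follows from Theorem 1.

**Regularity of the mean recursion** We turn to part (b). By Lemma 1, $\|w\|_\infty\le C\log p$ and $\|w\|_2^2\le Cp$. Put $G=I_p-\eta H$. For large $n$,
$$\|G\|\le1-\eta/\kappa^2,\qquad\|Gv\|_\infty\le(1+\eta\kappa^2)\|v\|_\infty\quad\text{for all }v .$$
The conditional mean of $\hat a_t$ given $X$ is $a_t=\eta\sum_{s<t}G^sw$, so $\|a_t\|_2^2\le Cp$. We show that all $a_t$, $t\le T$, are regular with probability tending to one. The difficulty is that $H^{-1}$ need not be bounded in the maximum norm. We use the fact that $w$ is small in every fixed direction.

Fix $\phi\in\mathbb R^p$. The coordinate $j$ and the $n$ coordinates where $|\phi_k|$ is largest contribute at most $C\sqrt n\log p\,\|\phi\|_2$ to $|\phi'w|$. Let $\psi$ be the rest of $\phi$. Then $\|\psi\|_\infty\le\|\phi\|_2/\sqrt n$ and
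$$\psi'w=n\,m_j'\Big[\sum_k\psi_k(x_kx_k'-\hat\Sigma_{kk}I_n)\Big]m_j .$$
By Lemma 3, outside an event of probability $2e^{-n}$,
$$|\phi'w|\le C\sqrt n\log p\,\|\phi\|_2 .\tag{15}$$

Split the sum defining $a_t$ at $s_0=\lceil\log n/(8\kappa^2\eta)\rceil$. The terms with $s<s_0$ have total maximum norm at most
$$C(1+\eta\kappa^2)^{s_0}\log p\le Cn^{1/8}\log p .$$
The other terms sum to $F_tw$, where $F_t$ is a nonrandom symmetric matrix with $\|F_t\|\le\kappa^2n^{-1/(8\kappa^4)}$.

Let $r=\lceil n^{3/4}\rceil$. Take $1/2$-nets of the unit spheres of all $r$-dimensional coordinate subspaces, with at most $(5p)^r=e^{o(n)}$ points in total. Apply (15) to $\phi=F_tv$ for each net point $v$ and each $t\le T$. With probability tending to one, the $r$ largest entries of each $F_tw$ then have Euclidean norm at most
$$C\sqrt n\log p\,\|F_t\|\le n^{1/2-\epsilon_0}.$$
These entries form $a_t^{(2)}$. Each remaining entry is at most $\sqrt{n/r}\le n^{1/8}$ in absolute value, and joins the terms with $s<s_0$ in $a_t^{(1)}$. This proves regularity.

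**Fluctuations of the recursion** Condition on an $X$ for which all $a_t$ are regular. From (9),
$$\hat a_t-a_t=-\eta\sum_{s<t}G^{t-1-s}(\hat H_s-H)\hat a_s,$$
and the summands are martingale differences. Let $\nu=\max_{t\le T}\|\operatorname{Cov}(\hat a_t)\|$, which is finite. Then
$$E\|\hat a_s\|_2^2\le Cp+p\nu,\qquad\max_lE\hat a_{s,l}^2\le4n^{1-2\epsilon_0}+\nu.\tag{16}$$
For a unit vector $\phi$ we have $\eta^2\sum_{s\ge0}\|G^s\phi\|_2^2\le\kappa^2\eta$. Lemma 4(b), the bound on the row sums of $H$, and (16) give
$$\nu\le C\eta\Big(\frac{p(1+\nu)}{n_b^2}+\frac{n^{1-2\epsilon_0}+\nu}{n_b}\Big).$$
For large $n$ we have $n_b\ge n/(2\log^4n)$, so $p/n_b^2\le4$. Since $\eta\to0$, it follows that $\nu=o(1)$.

**Part (b)** Given $X$, the vector $\hat a_T$ is independent of $(y,\beta)$ and of the first hold-out sample. Write
$$\hat a_T'U=\hat a_T'(U-\gamma^2)+(\hat a_T-a_T)'\gamma^2+a_T'\gamma^2 .$$
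Condition on $(X,y,\beta)$. By Lemma 4(a) and (16), the first term has second moment at most $C(n^{1-2\epsilon_0}/\tilde n+p/\tilde n^2)=o(1)$. The second term has second moment at most $\nu\|\gamma\|_2^4=o(1)$. By (12), the third term equals
$$a_T'Hb^2+o_p(1)=w'b^2-w'G^Tb^2+o_p(1),$$
and $|w'G^Tb^2|\le C\sqrt p\,e^{-\log^2n/\kappa^2}\to0$. Hence $\hat a_T'U=w'b^2+o_p(1)$.

By (14) and the definition of $w$,
$$n\|m_j\|_2^2\hat\tau^2+w'b^2=\Omega_{jj}+n\|m_j\|_2^2\sum_k(\Sigma_{kk}-\hat\Sigma_{kk})b_k^2+o_p(1)=\Omega_{jj}+o_p(1).$$
Since $\Omega_{jj}\ge1/(2\kappa)$, the remaining claims follow from Theorem 1. ■

### B.5 Proof of Theorem 3

Write $(Y,X_1,W)$ for a single observation, where $W=(W_2,\dots,W_p)'$ collects the other regressors. In all constructions $W\sim N(0,I_{p-1})$. The constant $\lambda>0$ is chosen small in terms of $B$, $\kappa$ and, where it appears, $\epsilon$.

**A dense model that resembles a sparse one** For $\mu>0$ let $h=\lfloor\lambda/\mu^2\rfloor$, and draw a uniform $h$-subset $J$ of $\{2,\dots,p\}$. Let $X_1$ have unit variance and $\operatorname{Cov}(W_k,X_1)=\mu1\{k\in J\}$. Set
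$$\beta_1=0,\qquad|\beta_k|=\mu1\{k\in J\},\qquad\sigma^2=1-h\mu^2,$$
with random signs. Assumptions A1 and A2 hold for every $J$. Call the resulting mixture law of the data $Q$.

Given the list of the $h$ signs, $\operatorname{Var}Y=1$, and $\theta=\operatorname{Cov}(X_1,Y)$ equals $\mu^2$ times the sum of the signs. In particular $|\theta|\le\lambda$. Let $P_\theta$ be the model with $\Sigma=I_p$, $\beta=\theta e_1$ and $\sigma^2=1-\theta^2$. Apply Lemma 5 with
$$V=\big(X_1,\ (Y-\theta X_1)/\sqrt{1-\theta^2}\big),\qquad\varrho=5\mu^2 .$$
This gives
$$1+\chi^2\big(Q(\cdot\mid\text{signs}),P_\theta\big)\le\exp\big(h^2e^{20n\mu^2}/(p-1)\big).\tag{17}$$

**Part (a)** Suppose such an interval $I$ exists. Let $L_n$ be $\sqrt n$ times its midpoint, and let $Z_n=x_1'y/\sqrt n$. We first show that $L_n-Z_n\to0$ in probability under $P_0$, by the method of Blyth (1951).

The laws with $\beta=te_1/\sqrt n$, $\Sigma=I_p$ and $\sigma=1$ are contiguous to $P_0$, with log likelihood ratio $tZ_n-t^2/2+o_p(1)$. The bound on the length therefore holds under them too. Let $(L,Z_\infty)$ be any subsequential weak limit of $(L_n,Z_n)$ under $P_0$, with $L\in[-\infty,\infty]$. Honesty and Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) imply that
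$$E\big[1\{|L-t|\le z\}\,e^{tZ_\infty-t^2/2}\big],$$
averaged over $t$ and $-t$, is at least $1-\alpha$.

Integrate over $t\sim N(0,A^2)$, and put $\rho=A^2/(1+A^2)$ and $f_\rho(x)=P(|N(x,\rho)|\le z)$. We obtain
$$1-\alpha\le E\big[\ell_A\,f_\rho(L-\rho Z_\infty)\big],\qquad\ell_A=(1+A^2)^{-1/2}e^{\rho Z_\infty^2/2},\qquad E\ell_A=1 .$$
The function $f_\rho$ has its unique maximum at zero, and $f_\rho(0)=1-\alpha+O(A^{-2})$. Since $\ell_A\ge(1+A^2)^{-1/2}$,
$$E\big[f_\rho(0)-f_\rho(L-\rho Z_\infty)\big]=O(1/A).$$
Letting $A\to\infty$ gives $L=Z_\infty$ almost surely. Thus, for every $\epsilon>0$,
$$P_0\big(0\in I,\ |Z_n|>z+\epsilon\big)\to0.\tag{18}$$

Now take $\mu^2=1/n$. The right-hand side of (17) is bounded, and $\sqrt n\,\theta\overset d\to N(0,\lambda)$. The laws $P_\theta$ with $\theta=O(n^{-1/2})$ are contiguous to $P_0$. By (17) and Cauchy-Schwarz, so is $Q$. Hence (18) also holds under $Q$.

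Under $Q$, the central limit theorem given the signs shows that $Z_n\overset d\to N(0,1+\lambda)$. Therefore
$$\limsup Q(0\in I)\le P\big(|N(0,1+\lambda)|\le z\big)<1-\alpha .$$
Since $\beta_1=0$ under $Q$, this contradicts honesty.

**Part (b)** Fix $\epsilon=(1-2\alpha)/5$ and take $\mu^2=\log(ep/n^2)/(20n)$. Then $h\to\infty$ and $h\le20\lambda n$, and the exponent in (17) is at most $C\lambda^2$. For small $\lambda$, $Q$ is thus within total variation distance $\epsilon$ of the mixture $\bar P$ of the $P_\theta$.

Honesty under $Q$ gives $\bar P(0\in I)\ge1-\alpha-\epsilon-o(1)$. Since $\theta$ is symmetric, honesty also gives $\bar P(\theta\in I)\ge1-\alpha-o(1)$. By the central limit theorem, $|\theta|\ge c'\mu$ with probability at least $1-\epsilon$ for some $c'>0$. Hence
$$\bar P(|I|\ge c'\mu)\ge1-2\alpha-2\epsilon-o(1)\ge\tfrac12-\alpha$$
for large $n$. The same bound then holds under at least one $P_\theta$.

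**Part (c)** Put
$$\mu^2=\frac{\log(ep/n)}{20n},\qquad s=\lfloor\lambda/\mu^2\rfloor,\qquad h=\lfloor\lambda\sqrt s\rfloor .$$
Let $f$ be a symmetric density supported on $\{1/2\le|x|\le1\}$ with a continuously differentiable square root.

Define a prior $\Pi$ as follows. Draw a uniform $s$-subset $S$ of $\{2,\dots,p\}$. Let $X_1=\mu\sum_{k\in S}W_k+\zeta$, with $\zeta$ an independent standard normal, and let $\sigma=1$. Draw $\theta_0$ uniformly on $[-B/2,B/2]$ and $v_k\sim f$ independently. Set $\beta_1=\theta_0$ and $\beta_k=\mu v_k1\{k\in S\}$ for $k\ge2$. This prior is a mixture of models that satisfy A1 and A2.

We modify the prior in two steps. First, draw a fair sign $\xi$ and a uniform $h$-subset $J$ of $S$, and replace $v_k$ by $\xi|v_k|$ for $k\in J$. Given $\xi$, the likelihood ratio of the new signs with respect to the old ones has second moment
$$E\,2^{|J\cap\tilde J|}\le(1+h/s)^h\le e^{\lambda^2},$$
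where $\tilde J$ is an independent copy of $J$ given $S$.

Second, put
$$\vartheta=-\frac{\mu^2\sum_{k\in J}v_k}{1+h\mu^2},\qquad\text{so that}\qquad\frac{h\mu^2}4\le|\vartheta|\le h\mu^2 .$$
Set $\beta_1=\theta_0+\vartheta$, and $\beta_k=\mu(v_k-\vartheta)$ for $k\in S\setminus J$. Given $S$, $J$ and $(v_k)_{k\in J}$, these are shifts of independent variables. Each shift of $f$ has squared Hellinger distance $O(\vartheta^2)$. The total variation distance caused by this step is therefore at most $|\vartheta|/B+C\sqrt s\,|\vartheta|\le C\lambda^2$. The modified prior $\tilde\Pi$ is thus within total variation distance $C\lambda$ of $\Pi$.

Under $\tilde\Pi$, reveal $\theta_0$, the set $S\setminus J$, the $v_k$ on that set, and the list of magnitudes $|v_k|$ on $J$. This determines $|\vartheta|$, but gives no information on $\xi$ and leaves $J$ uniform among the other coordinates. We can then compute
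$$V_1=X_1-\mu\sum_{k\in S\setminus J}W_k=\mu\sum_{k\in J}W_k+\zeta,$$
$$V_2=Y-\theta_0X_1-\mu\sum_{k\in S\setminus J}v_kW_k=\vartheta V_1+\mu\sum_{k\in J}v_kW_k+\varepsilon .$$
By the choice of $\vartheta$, these two variables are uncorrelated. Their variances are at least one and depend only on the revealed quantities. The regressors in $S\setminus J$ are independent of $V_1$, $V_2$ and the remaining $q\ge p/2$ coordinates of $W$.

After standardizing $V_1$ and $V_2$, Lemma 5 applies with $\varrho=5\mu^2$. Its exponent is
$$\frac{h^2e^{20n\mu^2}}q\le\frac{2e\lambda^2s}{n}\le C\lambda^3 .$$
The conditional laws of the data for $\xi=1$ and $\xi=-1$ are therefore both within total variation distance $C\lambda$ of one common law. Since $\beta_1=\theta_0-\xi|\vartheta|$, every estimator has error at least $|\vartheta|$ with probability at least $1/2-C\lambda$ under $\tilde\Pi$.

Under $\Pi$, the error is then at least $h\mu^2/4$ with probability at least $1/2-C\lambda$. For large $n$ we have $h\mu^2\ge\lambda^{3/2}\mu/2$. Choosing $\lambda$ with $C\lambda\le\epsilon$ completes the proof. ■
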